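# Bounding Tail Asymmetry Among Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional measures of tail dependence are defined for two variables but are applied to the pairs of a larger system. We ask how asymmetric all of these pairs can be at once. Among any $d$ variables with continuous margins whose bivariate tail copulas exist, there are two whose Das–Liu tail asymmetry satisfies $|\Delta|\le 4/\log_2 d$. A hierarchical max-linear model shows that this order is optimal. The obstruction lies in the tail copula itself: for some pair it is within uniform distance $C/\log d$ of its transpose on the unit square, and this order is also optimal. Hence no Lipschitz measure of tail copula asymmetry escapes a bound of this order. We also determine the set of attainable matrices of $\Delta$-coefficients up to a factor that does not depend on $d$.

*Keywords:* extremal dependence, tail asymmetry, tail copula, compatibility, max-linear models.

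## 1. Introduction

When extremes of several variables occur together, one would like to know which variables lead and which follow. Directional coefficients have been developed for this purpose in causal inference, hydrology and finance [3, 5, 8, 9, 14]. Das and Liu [4] introduced the Extreme Tail Association coefficient $\eta(X|Y)$, and they read the sign of $\Delta(X,Y)=\eta(X|Y)-\eta(Y|X)$ as the direction of extremal influence.

Their study of ten cryptocurrencies examines nine of the 45 pairs, namely those involving Bitcoin. They find that $\Delta$ tends to be small, and suggest that another functional of the tail copula might avoid this [4, Section 6]. We ask what happens when all pairs are compared. *Can every pair in a large system have a pronounced direction, either for $\Delta$ or for a better functional?*

### 1.1. The tail asymmetry matrix

Let $\mathbf X=(X_1,\dots,X_d)$, $d\ge2$, have continuous marginal distributions $F_i$, and write $\overline F_i=1-F_i$. We call $\mathbf X$ *admissible* if all the bivariate tail copulas
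$$\Lambda_{ij}(x,y)=\lim_{t\to\infty}t\,\mathbb P\big(\overline F_i(X_i)<x/t,\ \overline F_j(X_j)<y/t\big),\qquad x,y\ge0,$$
exist. We then call $\Lambda=(\Lambda_{ij})$ its *array*.

**Definition 1.1.** For admissible $\mathbf X$, set
$$\Delta_{ij}=3\int_0^1\big[\Lambda_{ij}(u,1)^2-\Lambda_{ij}(1,u)^2\big]\,du,\qquad A_{ij}=\sup_{x,y\in[0,1]}|\Lambda_{ij}(x,y)-\Lambda_{ij}(y,x)|.$$
With suprema taken over admissible vectors of dimension $d$, set
$$\delta_d=\sup\min_{i\ne j}|\Delta_{ij}|,\qquad a_d=\sup\min_{i\ne j}A_{ij}.$$

By [4, Proposition 2.3], $\Delta_{ij}=\Delta(X_i,X_j)$.

#### 1.1.1. Properties of the tail asymmetry matrix

1. Each $\Lambda_{ij}$ is nondecreasing, Lipschitz and homogeneous of order one, and $0\le\Lambda_{ij}(x,y)\le\min(x,y)=\Lambda_{ii}(x,y)$; see [21]. Hence $A_{ij}=\sup_{0\le u\le1}|\Lambda_{ij}(u,1)-\Lambda_{ij}(1,u)|$ and $|\Delta_{ij}|\le3A_{ij}$.

2. With $\chi=\Lambda_{ij}(1,1)$, both $\Lambda_{ij}(u,1)$ and $\Lambda_{ij}(1,u)$ lie between $\chi u$ and $\min(u,\chi)$ for $u\le1$. Thus $|\Delta_{ij}|\le2\chi^2(1-\chi)\le8/27$, which is attained in [4, Example 2.5]. In particular, the values $\pm1$ mentioned in [4, Section 6] do not occur.

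3. One variable can lead arbitrarily many others at full strength. If $X_1,Z_2,\dots,Z_d$ are independent unit Fréchet and $X_j=\max(\frac23X_1,\frac13Z_j)$, then $\Delta_{1j}=8/27$ for all $j\ge2$. All the remaining pairs are symmetric.

Our main result is that $\delta_d$ and $a_d$ are both of exact order $1/\log d$. Equivalently, the largest system in which every pair has asymmetry at least $\delta$ has $\exp(\Theta(1/\delta))$ variables.

Earlier work has determined the maximal asymmetry of a single copula [10, 17], and has studied the compatibility of the symmetric coefficients $\Lambda_{ij}(1,1)$ [7, 11]. That long sequences of random variables contain nearly symmetric pairs is familiar in qualitative form, through Ramsey's theorem and the theorem of Ryll-Nardzewski [19]; see also Trotter and Winkler [23].

The closest quantitative results known to us concern triangular truncation [13], stable sets [20] and the discrepancy of the greater-than matrix [22]. They yield the scale $1/\log d$ for a single bilinear quantity whose signs follow a linear order. Here the signs are arbitrary, and passing to a linearly ordered subset gives only $1/\log\log d$. Moreover, bounding $A_{ij}$ requires controlling infinitely many quantities at the same pair.

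We use instead Delsarte's method of positive definite functions ([6]; see [18] for complex spheres), together with an extremal function of Logan [15]. The treatment of $A_{ij}$ adds a translation argument modeled on Banaszczyk's estimates for lattices [2].

Section 2 gives a spectral representation of tail asymmetry and the example behind the lower bounds. Section 3 contains the main theorems. Section 4 describes which matrices $(\Delta_{ij})$ occur, and Section 5 lists open questions. Proofs are collected in the Appendix.

## 2. Joint structure of pairwise tail asymmetry

### 2.1. Tail copulas and complex correlation matrices

We write $\mathrm i$ for the imaginary unit and PSD for Hermitian positive semidefinite. Let
$$\mathcal G_d=\{\operatorname{Im}R:\ R\in\mathbb C^{d\times d}\text{ is PSD with unit diagonal}\},$$
where the imaginary part is taken entrywise. This set is compact, convex and symmetric about $0$. Define the symmetric bilinear map
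$$B(\Lambda,\Lambda')_{ij}=3\int_0^1\big[\Lambda_{ij}(u,1)\Lambda'_{ij}(u,1)-\Lambda_{ij}(1,u)\Lambda'_{ij}(1,u)\big]\,du,$$
so that $(\Delta_{ij})=B(\Lambda,\Lambda)$.

**Proposition 2.1.** *Let $\Lambda,\Lambda'$ be arrays of admissible vectors of dimension $d$.*

*(a) There are PSD matrices $f(\omega)$, continuous in $\omega$, with $f_{ii}(\omega)=2/\{\pi(1+4\omega^2)\}$, such that for $\tau\ge0$,*
$$\Lambda_{ij}(e^{-\tau},1)-\Lambda_{ij}(1,e^{-\tau})=4e^{-\tau/2}\int_0^\infty\sin(\omega\tau)\operatorname{Im}f_{ij}(\omega)\,d\omega.\tag{2.1}$$

*(b) $B(\Lambda,\Lambda')\in\beta\,\mathcal G_d$, where $\beta=(4\log2)/\pi<1$.*

*Proof.* See Appendix A. ∎

### 2.2. Examples

With unit Fréchet margins, the tail copula is characterized by
$$\mathbb P(X_i\le t/x,\ X_j\le t/y)=1-\{x+y-\Lambda_{ij}(x,y)\}/t+o(1/t).$$
Two standard constructions follow. First, let $\mathbf X,\mathbf X'$ be independent and admissible with unit Fréchet margins, and let $0<\lambda<1$. Then the componentwise maximum
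$$\max\big(\lambda\mathbf X,(1-\lambda)\mathbf X'\big)\quad\text{has array}\quad\lambda\Lambda+(1-\lambda)\Lambda'.\tag{2.2}$$
Second, take at most countably many independent unit Fréchet variables $Z_r$ and coefficients $c_{ir}\ge0$ with $\sum_rc_{ir}=1$. The *max-linear* vector $X_i=\sup_rc_{ir}Z_r$ has array
$$\Lambda_{ij}(x,y)=\sum_r\min(c_{ir}x,c_{jr}y).\tag{2.3}$$

**Example 2.2 (a hierarchy).** We place the two-variable model of [4, Example 2.8] at each node of a binary tree, following the usual dyadic decomposition of a linear order.

Fix $p\ge1$ and $0=b_0<\dots<b_p=1$, and put $\varepsilon_l=b_l-b_{l-1}$. For each binary word $w$ of length less than $p$, take independent unit Fréchet variables $Z_w,Z_w'$, and set $Y_{w0}=Z_w$ and $Y_{w1}=\frac12\max(Z_w,Z_w')$. Define
$$X_s=\max_{1\le l\le p}\varepsilon_lY_{s_1\cdots s_l},\qquad s\in\{0,1\}^p.$$
Suppose that $s$ precedes $s'$ lexicographically and that they first differ in position $l$. By (2.3),
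$$\Lambda_{ss'}(x,y)=b_{l-1}\min(x,y)+\varepsilon_l\min(x,y/2).$$
Therefore
$$\Delta_{ss'}=\tfrac38b_{l-1}\varepsilon_l+\tfrac14\varepsilon_l^2\ \ge\ \tfrac3{16}(b_l^2-b_{l-1}^2),\qquad A_{ss'}=\varepsilon_l/4.$$
The choice $b_l=\sqrt{l/p}$ gives $\Delta_{ss'}\ge3/(16p)$ for all such pairs. The choice $b_l=l/p$ gives $A_{ss'}=1/(4p)$.

## 3. Asymptotic behavior in the dimension

All counts of ordered pairs $(i,j)$ below include the $d$ pairs with $i=j$.

### 3.1. Bounds for $\Delta$ and $\Delta_{k,n}$

**Theorem 3.1.** *For every admissible vector of dimension $d$ and every $\delta>0$, at least $2^{-4/\delta}d^2$ ordered pairs satisfy $|\Delta_{ij}|<\delta$. Moreover,*
$$\frac{3}{16\lceil\log_2d\rceil}\le\delta_d\le\frac4{\log_2d}.$$

*Proof.* See Appendix B. ∎

The count has the right form too. If each variable in Example 2.2 is repeated equally often, then exactly a fraction $2^{-p}$ of the ordered pairs have $|\Delta_{ij}|<3/(16p)$.

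The sample coefficient $\Delta_{k,n}$ of [4, (1.2) and (2.4)] obeys a similar bound, which requires no probabilistic assumption.

**Proposition 3.2.** *For any $n$ observations of $d\ge2$ variables, without ties within any variable, and any $8\le k\le n$,*
$$\min_{i\ne j}|\Delta_{k,n}(X_i,X_j)|\le\sqrt2\,\pi/\log d.$$

*Proof.* See Appendix B. ∎

### 3.2. Bounds for the tail copula and its functionals

A small value of $\Delta$ can result from cancellation in its defining integral. The next theorem shows that near-symmetry of the entire tail copula is forced at the same rate.

**Theorem 3.3.** *There is a universal constant $C$ such that, for every admissible vector of dimension $d$ and every $\delta>0$, at least $e^{-C/\delta}d^2$ ordered pairs satisfy $A_{ij}\le\delta$. Moreover,*
$$\frac1{4\lceil\log_2d\rceil}\le a_d\le\frac C{\log d},$$
*and $a_d\log d$ converges to a finite positive limit, equal to $\sup_{d\ge2}a_d\log d$.*

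*Proof.* See Appendix B. ∎

**Corollary 3.4.** *Let $D$ be a real functional of the bivariate tail copula that vanishes on symmetric tail copulas. If $D$ is Lipschitz with constant $C_D$ for the uniform norm on $[0,1]^2$, then every admissible vector satisfies*
$$\min_{i\ne j}|D(\Lambda_{ij})|\le\frac{C\,C_D}{2\log d}.$$
*If $D$ is merely continuous for this norm, the minimum tends to zero as $d\to\infty$, uniformly over admissible vectors.*

*Proof.* By (2.2), the average of $\Lambda_{ij}$ and its transpose is a symmetric tail copula. It lies at distance $A_{ij}/2$ from $\Lambda_{ij}$, so Theorem 3.3 gives the first claim. For the second, bivariate tail copulas form a compact set, being in correspondence with Pickands dependence functions. Hence $D$ is uniformly continuous. ∎

**Remark 1.** Continuity cannot be dropped. For the chain $X_1=Z_1$, $X_j=\frac12\max(X_{j-1},Z_j)$, we have $\Lambda_{ij}(x,y)=\min(x,2^{i-j}y)$ when $i<j$. Hence
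$$\lim_{y\to\infty}\{\Lambda_{ij}(1,y)-\Lambda_{ij}(y,1)\}=1-2^{i-j}\ge\tfrac12$$
for all $i<j$, in every dimension. The causal tail coefficient of [9] uses boundary information of this kind.

**Remark 2.** These results describe orders of magnitude. The bound $4/\log_2d$ improves on $8/27$ only for $d>2^{13.5}$, and our value of $C$ is very large. They do not explain the particular estimates in [4].

## 4. Attainable patterns of tail asymmetry

Let $\mathcal D_d$ be the set of matrices $(\Delta_{ij})$ of admissible vectors of dimension $d$. Up to a universal factor, Proposition 2.1(b) is the only restriction on these matrices.

**Theorem 4.1.** *For every $d\ge2$,*
$$2^{-11}\mathcal G_d\subseteq\mathcal D_d\subseteq\beta\,\mathcal G_d.$$
*Every matrix in $2^{-11}\mathcal G_d$ is attained exactly by a max-linear vector with at most countably many factors.*

*Proof.* See Appendix C. ∎

An *orientation* is a skew-symmetric matrix $T$ with off-diagonal entries $\pm1$. Its best attainable strength is $m(T)=\sup\min_{i\ne j}T_{ij}\Delta_{ij}$, where the supremum is over admissible vectors.

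**Corollary 4.2.** *Every orientation $T$, with operator norm $\|T\|$, satisfies*
$$\frac{2^{-11}}{\sqrt{d-1}}\le m(T)\le\frac{\beta\|T\|}{d-1}.$$

*Proof.* See Appendix C. ∎

Thus every pattern of directions occurs, including cyclic ones. For primes $d\equiv3\pmod4$, the Paley orientation has $\|T\|=\sqrt d$, so its strength is of order $d^{-1/2}$. This parallels the results of McGarvey [16] and Alon [1] on majority voting. At the other extreme, Example 2.2 and Theorem 3.1 show that a linear order is the strongest orientation up to a constant factor.

## 5. Conclusion

In a system of $d$ variables, the largest tail asymmetry that all pairs can have simultaneously is of order $1/\log d$, whether it is measured by $\Delta$ or by the uniform norm. Several questions remain.

1. What is the limit of $a_d\log d$, and does $\delta_d\log d$ converge?
2. Are linear orders asymptotically optimal, including the constant?
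3. What is the corresponding rate for finding three variables with a nearly exchangeable trivariate tail copula?

## Appendix A: Proof of results in Section 2

*Proof of Proposition 2.1.* Put $K_{ij}(\tau)=\Lambda_{ij}(e^{-\tau/2},e^{\tau/2})$, and define $K'$ from $\Lambda'$ in the same way. Then $0\le K_{ij}(\tau)\le K_{ii}(\tau)=e^{-|\tau|/2}$, and homogeneity gives
$$\Lambda_{ij}(e^s,e^t)=e^{(s+t)/2}K_{ij}(t-s).\tag{A.1}$$
The kernel $((i,x),(j,y))\mapsto\Lambda_{ij}(x,y)$ is a limit of positive multiples of Gram kernels of indicator functions, so it is positive semidefinite. By (A.1), so is the kernel $((i,s),(j,t))\mapsto K_{ij}(t-s)$. By the Schur product theorem, the same holds with $K_{ij}K'_{ij}$ in place of $K_{ij}$.

Let $G$ be either $(K_{ij})$ or $(K_{ij}K'_{ij})$, and set
$$g(\omega)=\frac1{2\pi}\int_{\mathbb R}e^{\mathrm i\omega\tau}G(\tau)\,d\tau.$$
For $c\in\mathbb C^d$, the function $c^*G(\cdot)c$ is continuous, integrable and positive definite. Bochner's theorem gives $c^*g(\omega)c\ge0$, so $g(\omega)$ is PSD. Its diagonal entries are $2/\{\pi(1+4\omega^2)\}$ in the first case and $1/\{\pi(1+\omega^2)\}$ in the second. They dominate the other entries, so Fourier inversion applies. Since $g(-\omega)=\overline{g(\omega)}$,
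$$G(\tau)-G(-\tau)=4\int_0^\infty\sin(\omega\tau)\operatorname{Im}g(\omega)\,d\omega.$$
In the first case, this identity and (A.1) prove (a).

In the second case, substituting $u=e^{-\tau}$ and using Fubini's theorem gives
$$B(\Lambda,\Lambda')=3\int_0^\infty e^{-2\tau}\{G(\tau)-G(-\tau)\}\,d\tau=\operatorname{Im}\int_0^\infty\frac{12\omega}{4+\omega^2}\,g(\omega)\,d\omega.$$
The last integral is PSD, and its diagonal entries equal
$$\frac{12}\pi\int_0^\infty\frac{\omega\,d\omega}{(4+\omega^2)(1+\omega^2)}=\frac{4\log2}\pi.$$
This proves (b). ∎

## Appendix B: Proof of results in Section 3

### B.1. Preliminaries

The *transform* of a finite measure $\nu$ on $\mathbb R^N$ is the function $y\mapsto\int e^{\mathrm i\langle t,y\rangle}\nu(dt)$.

**Lemma B.1.** *Let $R^1,\dots,R^N$ be $d\times d$ PSD matrices, where $R^r$ has constant diagonal $\sigma_r$, and put $y_{ij}=(\operatorname{Im}R^r_{ij})_{r\le N}$. Let $F:\mathbb R^N\to\mathbb R$ be the transform of a nonzero finite positive measure on $\prod_r[-s_r,s_r]$. Then $F(y_{ij})>0$ for at least $d^2\exp(-\sum_rs_r\sigma_r)$ ordered pairs.*

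*Proof.* Put $W_{ij}=\exp(\sum_rs_r\operatorname{Re}R^r_{ij})$. If $|t_r|\le s_r$ for all $r$, the matrix
$$H=\sum_r\Big(\frac{s_r+t_r}2R^r+\frac{s_r-t_r}2\overline{R^r}\Big)$$
is PSD. So are its entrywise powers, and therefore each of them has a nonnegative sum of entries. Expanding the exponential gives
$$\sum_{i,j}W_{ij}e^{\mathrm i\langle t,y_{ij}\rangle}=\sum_{i,j}e^{H_{ij}}\ge d^2.$$
Integration in $t$ yields $\sum_{i,j}W_{ij}F(y_{ij})\ge d^2F(0)>0$. The claim follows because $F\le F(0)$ and $0<W_{ij}\le\exp(\sum_rs_r\sigma_r)$. ∎

We use the following two functions, extended by continuity:
$$h(x)=\frac{\cos(\pi x/2)}{1-x^2}=\int_{-\pi/2}^{\pi/2}e^{\mathrm itx}\,\frac{\cos t}2\,dt,\qquad L(x)=(1-x^2)h(x)^2=\int_{-\pi}^{\pi}e^{\mathrm itx}\,\frac{|\sin t|}4\,dt.\tag{B.1}$$
The second is Logan's function [15].

**Lemma B.2.** *Let $R$ be a $d\times d$ PSD matrix with constant diagonal $\sigma$, and let $\delta>0$. Then $|\operatorname{Im}R_{ij}|<\delta$ for at least $d^2e^{-\pi\sigma/\delta}$ ordered pairs. Consequently $\min_{i\ne j}|\operatorname{Im}R_{ij}|\le\pi\sigma/\log d$.*

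*Proof.* Apply Lemma B.1 to $F(y)=L(y/\delta)$, which is nonpositive for $|y|\ge\delta$. If $\delta>\pi\sigma/\log d$, the count exceeds $d$ and so includes a pair with $i\neq j$. ∎

The next lemma controls many linear combinations at the same pair. The exponent $2/3<1$ is what makes the sum over frequencies converge in the proof of Theorem 3.3.

**Lemma B.3.** *Let finitely many $d\times d$ PSD matrices $R^r$, each with constant diagonal, be divided into blocks. Suppose that block $b$ contains $N_b$ matrices whose diagonal values sum to $\sigma_b$. Let $\Phi_b$ be a list of $M_b\ge2$ vectors in $[-1,1]^{N_b}$ that is invariant under negation, counting multiplicities. Let $\varepsilon_b,w_b>0$ with $\sum_bw_b\le1$. Then at least $d^2e^{-S}$ ordered pairs satisfy*
$$\Big|\sum_{r\in b}\phi_r\operatorname{Im}R^r_{ij}\Big|\le\varepsilon_b\quad\text{for all }b\text{ and all }\phi\in\Phi_b,$$
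*where*
$$S=300\sum_b\frac{\sigma_bN_b^{2/3}\log(2M_b)}{w_b\varepsilon_b}.$$

*Proof.* Let $q_b=\lceil N_b^{1/3}\rceil$. Write $z_b=(z_r)_{r\in b}$, and extend each $\phi\in\Phi_b$ by zeros outside $b$. Define
$$P(z)=\prod_b\prod_{r\in b}(2+\cos z_r)^{q_b},\qquad Q(z)=\prod_b\prod_{r\in b}h(q_bz_r)^2,$$
$$F(z)=P(z)Q(z)\sum_bw_b\Bigg[2-\frac{q_b^2}{N_b}\|z_b\|_2^2-\frac1{M_b}\sum_{\phi\in\Phi_b}\frac{P(z-\phi/q_b^2)}{P(z)}\Bigg].$$

*Step 1: $F$ is the transform of a positive measure.* The term of $F$ indexed by $b$ is $w_b$ times
$$\frac1{N_b}\sum_{r\in b}P(z)Q(z)(1-q_b^2z_r^2)+Q(z)\Big[P(z)-\frac1{M_b}\sum_{\phi\in\Phi_b}P(z-\phi/q_b^2)\Big].$$
The function $P$ is the transform of a positive measure $\mu$ on the box $\mathcal B=\prod_b[-q_b,q_b]^{N_b}$. By the symmetry of $\Phi_b$, the last bracket is the transform of the positive measure
$$\Big[1-\frac1{M_b}\sum_{\phi\in\Phi_b}\cos\big(\langle t,\phi\rangle/q_b^2\big)\Big]\mu(dt).$$
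By (B.1), both $Q(z)$ and $Q(z)(1-q_b^2z_r^2)$ are transforms of probability measures on $\pi\mathcal B$. Products of transforms correspond to convolutions. Hence $F$ is the transform of a nonzero positive measure on $(1+\pi)\mathcal B$.

*Step 2: the set where $F>0$.* Suppose $F(z)>0$. Since $PQ\ge0$, $\sum_bw_b\le1$, and all subtracted terms in the definition of $F$ are nonnegative, we have for every $b$ and $\phi\in\Phi_b$
$$\|z_b\|_2^2\le\frac{2N_b}{w_bq_b^2}\le\frac{2q_b}{w_b},\qquad\frac{P(z-\phi/q_b^2)}{P(z)}\le\frac{2M_b}{w_b}.\tag{B.2}$$
Let $\psi(x)=-\log(2+\cos x)$. Then $\psi'(0)=0$, $\psi''(0)=1/3$, and
$$\psi''(x)=\frac{1+2\cos x}{(2+\cos x)^2}\le1,\qquad|\psi'''(x)|=\frac{2|\sin x|(1-\cos x)}{(2+\cos x)^3}\le4.$$
In particular, $|\psi'(x)-x/3|\le2x^2$ for all real $x$. Taylor's formula, the inequality $N_b\le q_b^3$ and the first bound in (B.2) give
$$\log\frac{P(z-\phi/q_b^2)}{P(z)}\ge\frac1{q_b}\sum_{r\in b}\phi_r\psi'(z_r)-\frac{N_b}{2q_b^3}\ge\frac{\langle\phi,z\rangle}{3q_b}-\frac4{w_b}-\frac12.$$
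Now use the second bound in (B.2), together with $\log(1/w_b)\le1/w_b-1$ and $\log(2M_b)\ge1$. Applying the result to both $\phi$ and $-\phi$ gives
$$|\langle\phi,z\rangle|\le3q_b\{\log(2M_b)+5/w_b\}\le18q_b\log(2M_b)/w_b.\tag{B.3}$$

*Step 3: counting.* Put $\gamma_b=18q_b\log(2M_b)/(w_b\varepsilon_b)$, and apply Lemma B.1 to $F$ and the matrices $\gamma_bR^r$, $r\in b$. By (B.3), every pair counted there has the required property. The exponent is $(1+\pi)\sum_bq_b\gamma_b\sigma_b$. It is at most $S$ because $q_b\le2N_b^{1/3}$ and $72(1+\pi)<300$. ∎

### B.2. Proofs

*Proof of Theorem 3.1.* By Proposition 2.1(b), Lemma B.2 applies to $(\Delta_{ij})$ with $\pi\sigma=\pi\beta=4\log2$. This gives the count and the upper bound. For the lower bound, keep any $d$ of the variables in Example 2.2 with $p=\lceil\log_2d\rceil$. ∎

*Proof of Proposition 3.2.* For observations $a,b\in\{1,\dots,n\}$, let $\rho_i(a,b)$ be the larger of their two reverse ranks in variable $i$. Define vectors in $\mathbb R^{n\times n}$ by
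$$V_i=3k^{-2}(k+1-\rho_i)_+,\qquad W_i=k^{-1}\mathbb I(\rho_i\le k-1),\qquad U_i=V_i-W_i.$$
The definition [4, (1.2)] reads $\eta_{k,n}(X_i|X_j)=\langle V_i,W_j\rangle$. Hence
$$\Delta_{k,n}(X_i,X_j)=\langle U_i,W_j\rangle-\langle W_i,U_j\rangle=\operatorname{Im}(z_i^*z_j),\qquad z_i=2^{1/4}U_i+\mathrm i\,2^{-1/4}W_i.$$
The function $\rho_i$ takes the value $r$ exactly $2r-1$ times. Summation gives $\|W_i\|=1-1/k$ and, for $k\ge8$,
$$\|U_i\|^2=\frac12-\frac2k+\frac{15}{k^2}-\frac9{2k^3}\le\frac12.$$
The Gram matrix of the $z_i$ therefore has a constant diagonal of at most $\sqrt2$, and Lemma B.2 applies. ∎

*Proof of Theorem 3.3.*

*Step 1: reduction to trigonometric polynomials.* With $f$ as in Proposition 2.1(a), define for $r\ge1$ and $m\ge0$
$$R^{r,m}=\int_{(r-1)/4}^{r/4}(4\omega-r+1)^mf(\omega)\,d\omega.$$
These matrices are PSD with constant diagonal. For $l,m\ge0$, let block $(l,m)$ consist of the $2^l$ matrices $R^{r,m}$ with $2^l\le r<2^{l+1}$. Their diagonal values sum to
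$$\sigma_{l,m}\le\int_{(2^l-1)/4}^\infty\frac{2\,d\omega}{\pi(1+4\omega^2)}\le2^{1-l}.$$
Put
$$T^{l,m}_{ij}(\theta)=\sum_{2^l\le r<2^{l+1}}e^{\mathrm i(r-2^l)\theta}\operatorname{Im}R^{r,m}_{ij}.$$
On the $r$th interval of integration, expand
$$e^{\mathrm i\omega\tau}=e^{\mathrm i(r-1)\tau/4}\sum_{m\ge0}\frac{(\mathrm i\tau/4)^m}{m!}(4\omega-r+1)^m.$$
All sums converge absolutely, so (2.1) gives
$$|\Lambda_{ij}(e^{-\tau},1)-\Lambda_{ij}(1,e^{-\tau})|\le4e^{-\tau/2}\sum_{m\ge0}\frac{(\tau/4)^m}{m!}\sum_{l\ge0}\|T^{l,m}_{ij}\|_\infty.$$
Since $\sum_{l\ge0}1/\{(l+1)(l+2)\}=1$, it follows that $A_{ij}\le\delta$ whenever
$$\|T^{l,m}_{ij}\|_\infty\le3\varepsilon_{l,m}\ \text{ for all }l,m\ge0,\qquad\text{where }\ \varepsilon_{l,m}=\frac{2^m\delta}{12(l+1)(l+2)}.\tag{B.4}$$

*Step 2: counting the pairs that satisfy (B.4).* We always have $\|T^{l,m}_{ij}\|_\infty\le\sigma_{l,m}\le2^{1-l}$. So, outside a finite set of blocks, the inequality in (B.4) holds for every pair. If this set is empty, the count is immediate. Otherwise we apply Lemma B.3 to these blocks, with the tolerances $\varepsilon_{l,m}$ and the weights
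$$w_{l,m}=\frac1{(l+1)(l+2)(m+1)(m+2)}.$$
Take a grid of $2^{l+3}$ equally spaced points $\theta$ on the circle. Let $\Phi_{l,m}$ list the vectors $\pm(\cos((r-2^l)\theta))_r$ and $\pm(\sin((r-2^l)\theta))_r$ for $\theta$ in the grid, so that $M_{l,m}=2^{l+5}$.

For a pair counted by Lemma B.3, the polynomial $T=T^{l,m}_{ij}$ has modulus at most $\sqrt2\,\varepsilon_{l,m}$ on the grid. Its degree is less than $2^l$, so Bernstein's inequality gives $\|T'\|_\infty\le2^l\|T\|_\infty$. Every point of the circle is within $\pi2^{-l-3}$ of the grid. Hence
$$\|T\|_\infty\le\sqrt2\,\varepsilon_{l,m}+\tfrac\pi8\|T\|_\infty,$$
which implies (B.4). The exponent in Lemma B.3 is at most $C/\delta$, where
$$C=7200\sum_{l\ge0}\frac{(l+1)^2(l+2)^2(l+6)}{2^{l/3}}\ \sum_{m\ge0}\frac{(m+1)(m+2)}{2^m}<\infty.$$
This proves the count. It exceeds $d$ when $\delta>C/\log d$, so $a_d\le C/\log d$. Example 2.2 gives the lower bound.

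*Step 3: existence of the limit.* Let $\mathbf X,\mathbf Y$ be admissible, with dimensions $d_1,d_2$ and with $\min_{i\neq j}A_{ij}$ equal to $\alpha_1,\alpha_2>0$ respectively. We may assume that their margins are unit Fréchet. Take copies $\mathbf Y^{(1)},\dots,\mathbf Y^{(d_1)}$ of $\mathbf Y$, independent of each other and of $\mathbf X$, and set
$$\widetilde X_{(i,r)}=\max\big(\lambda X_i,(1-\lambda)Y^{(i)}_r\big),\qquad\lambda=\frac{\alpha_2}{\alpha_1+\alpha_2}.$$
By (2.2), the pair $(i,r),(j,s)$ has tail copula $\lambda\Lambda^{\mathbf X}_{ij}$ if $i\ne j$, and $\lambda\min+(1-\lambda)\Lambda^{\mathbf Y}_{rs}$ if $i=j$. Every pair of distinct coordinates therefore has asymmetry at least $\alpha_1\alpha_2/(\alpha_1+\alpha_2)$. Thus
$$1/a_{d_1d_2}\le1/a_{d_1}+1/a_{d_2}.$$
Since $a_d$ is nonincreasing, $a_d\ge a_{d_0}/\lceil\log d/\log d_0\rceil$ for every $d_0\ge2$. Hence $\liminf_d a_d\log d\ge\sup_{d_0}a_{d_0}\log d_0$. This supremum is positive and at most $C$, which completes the proof. ∎

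## Appendix C: Proof of results in Section 4

Let $\Lambda^+$ be the comonotone array, all of whose entries are $\min(x,y)$. We use Grothendieck's inequality in its dual form, with constant less than $2$ [12]: if $u_i,v_j$ are finitely many unit vectors in a real Hilbert space, then there are jointly distributed random signs $\xi_i,\xi_j'$ with $\mathbb E\,\xi_i\xi_j'=\langle u_i,v_j\rangle/2$ for all $i,j$.

**Lemma C.1.** *For each $\Gamma\in\mathcal G_d$ there is a max-linear vector with finitely many factors whose array satisfies $B(\Lambda^+,\Lambda)=\Gamma/16$.*

*Proof.* Write $\Gamma_{ij}=\operatorname{Im}(z_i^*z_j)=\operatorname{Re}\{(\mathrm iz_i)^*z_j\}$ with unit vectors $z_i$. Grothendieck's inequality provides signs with $\mathbb E\,\xi_i\xi_j'=\Gamma_{ij}/2$. Put $\zeta_i=(\xi_i+\mathrm i\xi_i')/(1+\mathrm i)$. This is a fourth root of unity, and
$$\mathbb E\operatorname{Im}(\overline{\zeta_i}\zeta_j)=\tfrac12\mathbb E(\xi_i\xi_j'-\xi_i'\xi_j)=\Gamma_{ij}/2.$$
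Let $\vartheta$ be an independent uniform fourth root of unity. Set $W_i=\varphi(\vartheta\zeta_i)$, where $\varphi(1)=8/3$, $\varphi(\mathrm i)=4/3$ and $\varphi(-1)=\varphi(-\mathrm i)=0$. Since $\mathbb EW_i=1$, the array $\Lambda_{ij}(x,y)=\mathbb E\min(xW_i,yW_j)$ has the form (2.3). Moreover $B(\Lambda^+,\Lambda)_{ij}=\mathbb E\,\kappa(W_i,W_j)$, where
$$\kappa(v,w)=3\int_0^1u\{\min(uv,w)-\min(v,uw)\}\,du.$$
The function $\kappa$ is antisymmetric, vanishes when $vw=0$, and satisfies $\kappa(8/3,4/3)=1/2$. Averaging over $\vartheta$ gives
$$\mathbb E[\kappa(W_i,W_j)\mid\zeta_i,\zeta_j]=\tfrac18\operatorname{Im}(\overline{\zeta_i}\zeta_j).$$
Taking expectations proves the lemma. ∎

*Proof of Theorem 4.1.* The second inclusion is Proposition 2.1(b).

For the first, fix $\Gamma\in2^{-11}\mathcal G_d$ and put $t_m=2^{-6-m}$ for $m\ge1$, so that $\sum_mt_m=2^{-6}$. We construct max-linear arrays $\Lambda^1,\Lambda^2,\dots$ such that
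$$\Sigma_m=\tfrac12\Lambda^++\sum_{r\le m}t_r\Lambda^r\quad\text{satisfies}\quad E_m:=\Gamma-B(\Sigma_m,\Sigma_m)\in2^{-11-m}\mathcal G_d.$$
This holds for $m=0$ because $B(\Lambda^+,\Lambda^+)=0$. If it holds for $m-1$, then $E_{m-1}\in(t_m/16)\mathcal G_d$. Lemma C.1 therefore gives $\Lambda^m$ with $t_mB(\Lambda^+,\Lambda^m)=E_{m-1}$. By bilinearity,
$$E_m=-t_m\Big\{2\sum_{r<m}t_rB(\Lambda^r,\Lambda^m)+t_mB(\Lambda^m,\Lambda^m)\Big\}.$$
Proposition 2.1(b), with the convexity and symmetry of $\mathcal G_d$, shows that $E_m\in2^{-5}t_m\mathcal G_d=2^{-11-m}\mathcal G_d$. This completes the induction.

The entries of $\Sigma_m$ converge uniformly on $[0,1]^2$, and the limit satisfies $B(\Sigma_\infty,\Sigma_\infty)=\Gamma$. Concatenate the coefficient matrices of $\Lambda^+,\Lambda^1,\Lambda^2,\dots$, multiplied by $\frac12,t_1,t_2,\dots$ respectively. Give each variable one further factor of its own, with coefficient $\frac12-2^{-6}$. By (2.3), the array of the resulting max-linear vector agrees with $\Sigma_\infty$ off the diagonal. Its tail asymmetry matrix is therefore $\Gamma$. ∎

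*Proof of Corollary 4.2.* Let $e_1,\dots,e_d$ be the standard basis. The unit vectors $z_i=2^{-1/2}\{e_i+\mathrm i(d-1)^{-1/2}Te_i\}$ satisfy $\operatorname{Im}(z_i^*z_j)=T_{ij}/\sqrt{d-1}$. Theorem 4.1 now gives the lower bound.

For the upper bound, write $(\Delta_{ij})=\beta\operatorname{Im}R$, where $R$ is PSD with unit diagonal. Then
$$d(d-1)\min_{i\ne j}T_{ij}\Delta_{ij}\le\sum_{i,j}T_{ij}\Delta_{ij}\le\beta\,|\operatorname{tr}(T^{\top}R)|\le\beta d\,\|T\|,$$
as required. ∎
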